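# A Tight Conditional Lower Bound for the Geometric Median with Concave Powers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cohen, Lee, Miller, Pachocki and Sidford minimize the sum of distances to $n$ points in $\mathbb R^d$, to within a factor $1+\epsilon$, in time $O(nd\log^3\frac n\epsilon)$. Their key fact is that the Hessian has at most one bad direction, and this remains true when the distances are raised to a power $0<p<1$. We determine how far below $p=1$ their running time survives.

Assuming the Orthogonal Vectors hypothesis, we prove that a rational exponent $p=1-\Theta(n^{-\alpha})$, with $0\le\alpha<1$ and $p$ bounded away from zero, requires time $n^{2-\alpha-o(1)}$. This holds already for $d$ and $\log\frac1\epsilon$ polylogarithmic in $n$. In particular, every fixed rational $p\in(0,1)$ requires essentially quadratic time. For $p$ bounded away from zero we give a matching randomized algorithm that uses $(1+(1-p)n)\cdot nd\cdot\mathrm{polylog}\frac n\epsilon$ real arithmetic operations. If the points carry weights, the conditional quadratic lower bound holds even at $p=1-n^{-A}$, for every constant $A$.

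## 1 Introduction

Given points $a_1,\dots,a_n\in\mathbb R^d$ and an exponent $p\in(0,1]$, the *power median problem* asks for

$$x_*\in\operatorname*{argmin}_{x\in\mathbb R^d}f_p(x)\qquad\text{where}\qquad f_p(x)=\sum_{i\in[n]}\|x-a_i\|^p .$$

A point $x$ is $(1+\epsilon)$-approximate if $f_p(x)\le(1+\epsilon)f_p(x_*)$. The case $p=1$ is the geometric median. Exponents below one model economies of scale in facility location [Coo68, Che84]. They make the objective nonconvex, with a local minimum at every input point.

Cohen, Lee, Miller, Pachocki and Sidford [CLMPS16] solved the case $p=1$ in nearly linear time. They use that the Hessian is a multiple of the identity minus a positive semidefinite matrix of small trace, so that only one direction can be badly conditioned. For general $p$,

$$\nabla^2f_p(x)=pZ\,\big(\mathbf I-(2-p)\mathbf A\big),\qquad Z=\sum_i\|x-a_i\|^{p-2},\qquad \mathbf A\succeq0,\quad \operatorname{tr}\mathbf A=1 .$$

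Every eigenvalue but one is therefore at least $p^2Z/2$. This suggests that nearly linear time might extend to all $p>0$. We show that, under a standard hypothesis, it extends only to $1-p\approx1/n$.

Fix $p_0>0$. Throughout, $p\ge p_0$, and hidden constants may depend on $p_0$. The Orthogonal Vectors (OV) hypothesis is stated in Section 2.3. It follows from the randomized Strong Exponential Time Hypothesis.

**Theorem 1.** *Assume the OV hypothesis, and fix $\alpha\in[0,1)$ and $\gamma>0$. Let $p=p(n)\in[p_0,1)$ be rational, computable in time $\mathrm{polylog}\,n$, and satisfy $1-p=\Omega(n^{-\alpha})$. There is a constant $C$ such that no algorithm running in time $O(n^{2-\alpha-\gamma})$ finds a $(1+\epsilon)$-approximate power median with probability $2/3$. This holds under either of the following restrictions:*

*(a) $d\le n^\gamma$ and $\epsilon=n^{-C}$;*

*(b) $d\le C\log n$ and $\epsilon=2^{-C\log^2n}$.*

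*The hard inputs are multisets of integer points with $O(\log\frac1\epsilon)$ bits per coordinate.*

**Theorem 2.** *Let $p\in[p_0,1]$ and $\epsilon\in(0,\frac12]$. Put $L=\log\frac n\epsilon$ and $k=\min\{n,\,1+(1-p)nL\}$. A $(1+\epsilon)$-approximate power median can be found with probability $2/3$ using $O(k(nd+L)L^3)$ real arithmetic operations.*

For polylogarithmic $d$ and $\log\frac1\epsilon$, both bounds equal $n+(1-p)n^2$ up to a factor $n^{o(1)}$. Nearly linear time persists while $1-p\le\mathrm{polylog}(n)/n$, and it conditionally fails once $1-p\ge n^{-1+\Omega(1)}$.

The algorithm of [CLMPS16] also handles the weighted objective at no extra cost. For $p<1$, weights remove the window of tractable exponents.

**Theorem 3.** *Consider $\sum_iw_i\|x-a_i\|^p$ with positive weights and $p\in[p_0,1]$. A $(1+\epsilon)$-approximate minimizer can be found deterministically using $O(n(nd+L)L^3)$ real arithmetic operations.*

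*Conversely, assume the OV hypothesis, fix $A\ge0$ and $\gamma>0$, and let $p(n)$ be as in Theorem 1 but with $1-p=\Omega(n^{-A})$. For some constant $C$, no algorithm succeeds with probability $2/3$ in time $O(n^{2-\gamma})$, even for $d\le n^\gamma$, $\epsilon=n^{-C}$ and integer weights at most $n^C$.*

The lower bounds concern the exponent of $n$ at high accuracy. They say nothing about constant $\epsilon$, or about the logarithmic factors at $p=1$. The constants hidden in the algorithms are very large, and we do not analyze their rounding errors.

### 1.1 Previous Work

Cooper [Coo68] extended Weiszfeld's iteration to powers of the distance, and Morris [Mor81] and Chen [Che84] studied such iterations further. For $p<1$ these are local methods. In high dimension, Shenmaier [She22] constructs, for each fixed $\epsilon$, a polynomial-size set of centers that approximates the distances from any point to all the inputs. This gives an approximation scheme for $f_p$. We know of no earlier superlinear lower bound for the problem.

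The closest lower bounds concern the *evaluation* of kernel sums [BIS17, ACSS20]. Alman, Chu, Schild and Song [ACSS20] prove that high-accuracy multiplication by a kernel matrix in dimension $\Theta(\log n)$ needs time $n^{2-o(1)}$ under SETH, for a broad class of kernels. Their reduction takes signed combinations of several evaluations, which a minimization algorithm does not supply.

| Source | Exponent | Result |
|---|---|---|
| [Coo68, Mor81, Che84] | $p<1$ | Local iterations |
| [CLMPS16] | $p=1$ | $O(nd\log^3\frac n\epsilon)$ |
| [She22] | $p<1$ | Polynomial time for fixed $\epsilon$ |
| **Theorem 1** | $1-p=\Omega(n^{-\alpha})$ | $n^{2-\alpha-o(1)}$ needed at high accuracy, under OV |
| **Theorem 2** | $p_0\le p\le1$ | $(1+(1-p)n)\,nd\,\mathrm{polylog}\frac n\epsilon$ operations |

*Table 1: Selected results on the power median.*

Several of our tools are borrowed. The flat potential of Lemma 1 is classical [PS31], and Lemma 2 uses the integration by parts behind Koksma's inequality. The random signs of Lemma 5 follow the idea of private simultaneous messages [FKN94]. Our algorithm takes the trace argument and the search along the bad direction from [CLMPS16], and it uses Liberty's matrix sketch [Lib13]. Local polynomial approximation was used for a related nonconvex problem, mode finding, in [LLMPT21].

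### 1.2 Overview of the Lower Bound

**Difficulties.** We would like many input points to be tied for the optimum, and an orthogonal pair to break the tie. Since there is only one bad direction, we arrange the tied points near a line. A second obstacle is that $\|x-a\|^p$ varies slowly. In a direct encoding, the effect of one orthogonal pair would be lost among the fluctuations caused by all other pairs.

**Creating ties.** We start from a measure of mass $N$ on an interval whose potential is constant there. In units where its density at the center is a constant, the interval has length about $(1-p)N$. We discretize the measure and make $m=\Theta((1-p)N)$ sharp wells in it. The wells stay sharp when the points are moved slightly off the line, and their depths can be tuned until they are exactly equal.

**Breaking ties.** Each well encodes a vector $c$, and each of $N/2$ other points becomes a small cloud encoding a vector $b$. The multiset of distances from a well to a cloud depends on $b$ and $c$ only through whether they are orthogonal. If they are, the cost drops by an iterated difference of $u^{p/2}$, which has a fixed sign. One minimization therefore tests $mN/2=\Theta((1-p)N^2)$ pairs.

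### 1.3 Overview of the Algorithm

When $p$ is near one, $f_1$ has small slope at $x_*$. So the segment from the geometric median to $x_*$ passes only about $(1-p)n$ input points. From this we find about that many *anchors*, one of which is nearly as close to $x_*$ as the nearest input point.

Around an anchor, at a given scale, all stationary points lie close to a subspace of constant dimension. They are therefore covered by $O(1)$ small balls. In each ball we eliminate the $d-1$ good directions and minimize an analytic function of one variable.

### 1.4 Paper Organization

Section 2 fixes notation. Section 3 builds the configuration of wells, Section 4 gives the reduction, and Section 5 gives the algorithm. Their proofs are in Appendices A, B and C. Appendix D collects two technical facts, and Appendix E treats weights.

## 2 Notation

### 2.1 General Notation

We write $\|\cdot\|$ for the Euclidean norm on $\mathbb R^d$ or $\mathbb C^d$ and for the operator norm. Matrices are bold. The notation $\widetilde O$ hides factors polylogarithmic in $n$.

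### 2.2 Problem Notation

Let $\kappa=1-p$ and $\rho(x)=\min_i\|x-a_i\|$. We often use

$$|u^p-v^p|\le|u-v|^p\qquad(u,v\ge0).\tag{2.1}$$

Thus moving an input point, or $x$, by a distance $r$ changes a term of $f_p$ by at most $r^p$. We also use $\sum_{l\ge1}l^{p-2}\le2/\kappa$ for $p<1$.

### 2.3 Hypothesis and Model

**OV hypothesis.** For every $\gamma>0$ there is $c_0$ for which the following problem has no bounded-error algorithm with running time $O(n_0^{2-\gamma})$. Given sets $\mathcal B,\mathcal C$ of $n_0$ vectors in $\{0,1\}^{\lfloor c_0\log n_0\rfloor}$, decide whether $\langle b,c\rangle=0$ for some $b\in\mathcal B$ and $c\in\mathcal C$.

This follows from randomized SETH [IPZ01, Wil05].

Our algorithms count real arithmetic operations, comparisons, real powers, and eigendecompositions of symmetric matrices of bounded size at unit cost. Our reductions use only integers of polylogarithmic length. They therefore apply to the word RAM under the usual hypothesis, and to the arithmetic model under the same hypothesis for that model.

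## 3 Properties of the Hard Instance

In Sections 3 and 4 we assume $p<1$. Let $m\ge1$, and let $N$ be an even integer with $\kappa N\ge10^6m$. Put $Q=2560$ and $H=Q(m+1)$, so that $3H\le N$. The *sites* are $t_j=Qj$ for $j\in[m]$.

### 3.1 How Can the Objective Be Flat?

Let $\mu$ be the measure of total mass $N$ on $[-H,H]$ with density proportional to $(1-u^2/H^2)^{-(1+p)/2}$. Let $U(t)=\int|t-u|^p\,d\mu(u)$.

**Lemma 1.** *The density of $\mu$ is at least $41$. The function $U$ equals a constant $U_0\le N^2$ on $[-H,H]$ and is at least $U_0$ elsewhere.*

Obtain $\nu$ from $\mu$ by subtracting density $40$ on each interval $[t_j-1,t_j+1]$. Cut $[-H,H]$ into $N-80m$ consecutive cells of $\nu$-mass one. Each cell has length at most one. The *background points* $\beta_i$ are the $\nu$-centroids of the cells. Exactly $N/2$ of them are negative. Define

$$e(t)=\sum_i|t-\beta_i|^p-\int|t-u|^p\,d\nu(u).$$

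**Lemma 2.** *For all $t,t'$ we have $|e(t)|\le4$ and $|e(t)-e(t')|\le4|t-t'|^p$.*

To leave room for Appendix E, later proofs use only the weaker bounds

$$|e(t)|\le5\ \text{ for all }t,\qquad |e(t)-e(t_j)|\le5|t-t_j|^p\ \text{ for }|t-t_j|\le1.\tag{3.1}$$

### 3.2 How Many Minima Fit on a Line?

For $s\in[0,1]^m$, the *comb* consists of the background points together with, for each $j$, $64$ points at $t_j$ and $8$ points at each of $t_j\pm s_j$. It has $N$ points. Let $\phi(t)$ be the sum of the $p$-th powers of their distances to $t$.

**Lemma 3.** *For every $s\in[0,1]^m$:*

*(i) $\big|\phi(t_j)-\big(U_0-\frac{80}{1+p}+16s_j^p\big)\big|\le6$ for every $j$;*

*(ii) $\phi(t)\ge\phi(t_j)+2|t-t_j|^p$ whenever $|t-t_j|\le1$;*

*(iii) $\phi(t)\ge U_0-22$ whenever $|t-t_j|\ge1$ for all $j$.*

### 3.3 Where Are the Minima Once the Points Leave the Line?

A *lift* of the comb replaces each comb point $t'$ by a finitely supported probability distribution on points $(t',z')\in\mathbb R\times\mathbb R^D$ with $\|z'\|\le\frac1{4N}$. For each $j$, all comb points within distance $2$ of $t_j$ must receive the same nonrandom vector $z_j$.

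Let $F(x)$ be the sum, over the comb points, of the expected $p$-th power of the distance to $x$. Let $x_j=(t_j,z_j)$.

**Lemma 4 (The Minima Follow the Sites).** *For every lift, $0\le F(x_j)-\phi(t_j)\le1$. Let $x=(t,z)$. If $|t-t_j|\le1$, then $F(x)\ge F(x_j)+\|x-x_j\|^p$. If there is no such $j$, then $F(x)\ge U_0-22$.*

## 4 The Lower Bound

### 4.1 Encoding Orthogonality

Consider Boolean vectors made of $q$ blocks of length $\ell$, and write $c|_k$ for the $k$-th block of $c$. Set

$$D=q2^\ell,\qquad J=2^{2q-1},\qquad\eta=\frac1{4ND},\qquad\Gamma=\frac p2\Big(\frac\eta N\Big)^{2q}.$$

Index the coordinates of $\mathbb R^D$ by pairs $(k,u)\in[q]\times\{0,1\}^\ell$. Let $\hat c$ be the indicator vector of the $q$ pairs $(k,c|_k)$. For each of the $J$ choices of $\sigma,\lambda\in\{\pm1\}^q$ with $\prod_k\sigma_k=1$, define

$$\hat b^{\sigma,\lambda}(k,u)=\begin{cases}\sigma_k&\text{if }\langle u,b|_k\rangle=0,\\ \sigma_k\lambda_k&\text{otherwise.}\end{cases}$$

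Given nonzero vectors $c_1,\dots,c_m$, we build a lift as follows.

- Put $z_j=\eta\hat c_j$. Assign it to all comb points within distance $2$ of $t_j$. Background points within distance $3$ may also receive it, so no exact comparison is needed.
- Choose some negative background points as *probes*, and give each a vector $b$. Lift the probe $\beta$ to the uniform distribution on the $J$ points $(\beta,\eta\hat b^{\sigma,\lambda})$.
- Leave all other points on the line.

**Lemma 5.** *The contribution of a probe to $F(x_j)$ is the same for all $b$ with $\langle b,c_j\rangle\ne0$. It is smaller by at least $\Gamma$ when $\langle b,c_j\rangle=0$.*

### 4.2 Balancing the Sites

Let $\Phi=U_0-\frac{80}{1+p}+8$. Note that $\Phi\le U_0-32$.

**Lemma 6.** *There is $s\in[0,1]^m$, independent of the vectors given to the probes, with the following property. If no probe vector is orthogonal to $c_j$, then $F(x_j)=\Phi$. Otherwise $F(x_j)\le\Phi-\Gamma$. The vector $s$ and the background points can be computed to $P$ bits in time $mN\cdot\mathrm{poly}(P,\log N,q\ell)$ plus lower-order arithmetic on $p$.*

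By Lemma 4, an instance without an orthogonal pair has exactly $m$ global minimizers, namely the points $x_j$.

### 4.3 Putting It All Together

> **Reduction.**
> 1. Split $\mathcal C$ into groups of size $m$ and $\mathcal B$ into groups of size $N/2$.
> 2. For each group of $\mathcal C$, compute $s$ by Lemma 6, using all negative background points as probes.
> 3. For each pair of groups, write down the lift as a multiset of $n=JN$ points and find an approximate power median.
> 4. Let $t_j$ be the site nearest to its first coordinate. Test $c_j$ directly against the group of $\mathcal B$.
> 5. Accept if some test finds an orthogonal pair.

Appendix B chooses the parameters and proves Theorem 1.

## 5 A Matching Algorithm

We may assume that the points are not all equal. Rescale so that $\max_i\|a_i-a_1\|=1$. Then $f_p(x_*)\ge1$ by (2.1) and the triangle inequality. Also $x_*$ lies in the convex hull of the input, so $\|x_*-a_i\|\le2$. Set

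$$\tau=\tfrac1{22}(\epsilon/n)^{1/p},\qquad\delta=p^2/10^4.$$

> **PowerMedian$(\epsilon)$.**
> 1. Compute $y_0$ with $f_1(y_0)\le\min f_1+\tau$.
> 2. Compute the anchors $Y$ (Lemma 7).
> 3. For each $y\in Y$ and each $r\in\{\tau,2\tau,4\tau,\dots\}$ with $r\le2$, compute a cover (Lemma 8).
> 4. Run a local search from every point of every cover (Lemma 9).
> 5. Return the best of the anchors and the search results.

Step 1 uses [CLMPS16, Theorem 1], which finds a $(1+\epsilon')$-approximate geometric median with constant probability in time $O(nd\log^3\frac n{\epsilon'})$.

### 5.1 Finding Anchors

**Lemma 7.** *Given $y_0$, we can compute in time $O(nd)$ a set $Y$ of $O(k)$ points such that $\|x_*-y\|\le2\rho(x_*)+20\tau$ for some $y\in Y$.*

### 5.2 Covering and Searching

The next two lemmas hold for $f=\sum_iw_i\|\cdot-a_i\|^p$ with arbitrary positive weights.

**Lemma 8.** *Given $y$ and $r>0$, we can compute in time $O(nd)$ a set of $O(1)$ points with the following property. For every stationary point $x$ with $\|x-y\|\le24r$ and $\rho(x)\ge r$, the set contains a point $c$ with $\|x-c\|\le\delta\rho(c)$.*

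**Lemma 9.** *Given $c$ with $\rho(c)>0$, we can compute in time $O((nd+L)L^2)$ a point $\hat x$ such that $f(\hat x)\le(1+\epsilon)f(x)$ for every stationary point $x$ with $\|x-c\|\le\delta\rho(c)$.*

Appendix C combines these lemmas to prove Theorem 2.

## A Properties of the Hard Instance (Proofs)

### A.1 The Flat Background

**Proof of Lemma 1.** For $0\le u\le1$ we have $\frac12\le(1+u)^{-(1+p)/2}\le1$. Hence

$$\frac2\kappa\le\int_{-1}^1(1-u^2)^{-(1+p)/2}\,du\le\frac4\kappa.\tag{A.1}$$

So the density of $\mu$ is at least $\kappa N/(4H)\ge41$.

For $|x|<1$, the derivative $U'(Hx)$ is a constant multiple of

$$\int_{-1}^1\operatorname{sgn}(u-x)\,|u-x|^{p-1}(1-u^2)^{-(1+p)/2}\,du.$$

Substitute $u=(x+v)/(1+xv)$. Then

$$u-x=\frac{v(1-x^2)}{1+xv},\qquad1-u^2=\frac{(1-x^2)(1-v^2)}{(1+xv)^2},\qquad du=\frac{1-x^2}{(1+xv)^2}\,dv.$$

The powers of $1+xv$ cancel, and the remaining integrand is odd in $v$. Thus $U$ is constant on $[-H,H]$, with $U_0=U(0)\le NH^p\le N^2$. Outside the interval, every distance $|t-u|$ grows with $|t|$. ∎

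**Proof of Lemma 2.** Let $\mathcal D(u)=\#\{i:\beta_i\le u\}-\nu((-\infty,u])$. Then $|\mathcal D|\le1$. Since $\beta_i$ is a centroid, $\mathcal D$ integrates to zero over each cell. The cells have length at most one, so $\mathcal G(u)=\int_{-\infty}^u\mathcal D$ satisfies $|\mathcal G|\le\frac12$. Integration by parts gives

$$e(t)=-\int\mathcal D(u)\,\partial_u|t-u|^p\,du.$$

The range $|u-t|\le1$ contributes at most $2$ in absolute value. Integrating by parts again, the range $u>t+1$ contributes at most

$$p|\mathcal G(t+1)|+\tfrac12\int_1^\infty p\kappa v^{p-2}\,dv\le1.$$

The range $u<t-1$ is symmetric. This proves $|e|\le4$.

The same formula bounds $|e(t)-e(t')|$ by the total variation of $u\mapsto|t-u|^p-|t'-u|^p$. This function tends to zero at $\pm\infty$ and has three monotone pieces, with extreme values $\pm|t-t'|^p$. Its variation is $4|t-t'|^p$. ∎

### A.2 The Wells

**Proof of Lemma 3.** We have $\phi(t)=U(t)+e(t)+\sum_jW_{s_j}(t-t_j)$, where

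$$W_s(t)=80\Big(|t|^p-\tfrac12\int_{-1}^1|t-u|^p\,du\Big)+8\big(|t-s|^p+|t+s|^p-2|t|^p\big).$$

The average of $|t-u|$ and $|t+u|$ is $\max(|t|,|u|)$. By concavity,

$$\tfrac12\int_{-1}^1|t-u|^p\,du\le\int_0^1\max(|t|,u)^p\,du.$$

The right side equals $\frac1{1+p}+\frac p{1+p}|t|^{1+p}$ for $|t|\le1$, and $|t|^p$ for $|t|\ge1$. By (2.1), the second bracket in $W_s$ has absolute value at most $2$, and it differs from its value at zero by at most $4|t|^p$. Therefore

$$W_s(0)=16s^p-\tfrac{80}{1+p},\qquad W_s(t)\ge W_s(0)+8|t|^p\ \ (|t|\le1),\qquad W_s(t)\ge-16\ \ (|t|\ge1).$$

Next, $W_s$ is the difference of the potentials of two measures on $[-1,1]$, each with mass $80$ and mean zero. For $|t|\ge2$, Taylor's theorem gives

$$|W_s(t)|,\ |W_s'(t)|\le80\kappa(|t|/2)^{p-2}\le320\kappa|t|^{p-2}.$$

If $t_j$ is a site nearest to $t$, then $|t-t_l|\ge Q|j-l|/2$. So the wells $l\ne j$ contribute in total at most

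$$2\cdot320\kappa\cdot\frac2Q\cdot\frac2\kappa=1$$

in absolute value to $\phi(t)$, and likewise to its derivative. Combining these bounds with Lemma 1 and (3.1) gives the three claims, with constants $5+1=6$, $8-5-1=2$ and $16+5+1=22$. ∎

### A.3 Leaving the Line

**Proof of Lemma 4.** Put $h(u,\zeta)=(u^2+\zeta^2)^{p/2}-|u|^p\ge0$. Then $F(x)-\phi(t)$ is the weighted sum of $h(t-t',\|z-z'\|)$ over the lifted points $(t',z')$. In particular $F(x)\ge\phi(t)$, and the last claim follows from Lemma 3(iii).

For $|u|\ge1$, differentiation gives $0\le\partial_\zeta h\le\zeta$ and $|\partial_u\partial_\zeta h|\le1$. Hence $h\le\zeta^2$ and $|\partial_uh|\le\zeta$.

Call a lifted point *far* if $|t'-t_j|>2$. At $x_j$, only far points have nonzero terms. Each has $\zeta=\zeta_0\le\frac1{2N}$, so its term is at most $\zeta_0^2\le1/N$. This proves the first claim.

Now let $|t-t_j|\le1$ and $r=\|x-x_j\|$. Pass from $x_j$ to $x$ by changing first $u$ and then $\zeta$. In each of the two steps, a far term decreases by at most $\zeta_0r$. It also cannot become negative. So the far terms decrease in total by at most $\min(r,1)\le r^p$.

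The terms of the $64$ points at $x_j$ each increase by $r^p-|t-t_j|^p\ge0$, and the remaining terms do not decrease. By Lemma 3(ii),

$$F(x)-F(x_j)\ge2|t-t_j|^p+2\big(r^p-|t-t_j|^p\big)-r^p=r^p.\qquad∎$$

## B The Lower Bound (Proofs)

### B.1 Encoding and Balancing

**Proof of Lemma 5.** Choose $(\sigma,\lambda)$ uniformly, and put $\xi_k=\hat b^{\sigma,\lambda}(k,c_j|_k)$. We have $\|\hat c_j\|^2=q$ and $\|\hat b^{\sigma,\lambda}\|^2=D$. So the probe $\beta$ contributes $\mathbb E\,G(\sum_k\xi_k)$, where

$$G(u)=X(u)^{p/2},\qquad X(u)=(t_j-\beta)^2+\eta^2(q+D-2u).$$

For $|u|\le q$ we have $1\le X(u)\le N^2$.

Suppose $\langle b,c_j\rangle\neq0$. Given $\lambda$, the vector $\xi$ is uniform among sign vectors with a prescribed product. That product is a nonempty product of the $\lambda_k$, so it is a uniform sign. Hence $\xi$ is uniform on $\{\pm1\}^q$, and the contribution does not depend on $b$.

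Suppose $\langle b,c_j\rangle=0$. Then $\xi=\sigma$, which has density $1+\prod_k\xi_k$ with respect to the uniform distribution. The contribution changes by

$$2^{-q}\sum_{\xi\in\{\pm1\}^q}\Big(\prod_k\xi_k\Big)G\Big(\sum_k\xi_k\Big)=2^{-q}\int_{[-1,1]^q}G^{(q)}(u_1+\dots+u_q)\,du.$$

Finally,

$$G^{(q)}(u)=-(2\eta^2)^q\,\frac p2\prod_{i=1}^{q-1}\Big(i-\frac p2\Big)X(u)^{p/2-q}\le-(2\eta^2)^q\,\frac p4\,N^{-2q}\le-\Gamma.\qquad∎$$

**Proof of Lemma 6.** Give every probe the all-ones vector, which is orthogonal to no $c_j$. By Lemma 5, it suffices to achieve $F(x_j)=\Phi$ for all $j$ in this case.

Put $y_j=s_j^p$ and write

$$F(x_j)=U_0-\tfrac{80}{1+p}+16y_j+R_j(y).$$

Lemmas 3(i) and 4 give $|R_j|\le7$. The function $R_j$ does not depend on $y_j$.

For $l\ne j$, it depends on $y_l$ only through $8g(t_j-t_l-s_l)+8g(t_j-t_l+s_l)$. Here $g(u)=(u^2+\zeta^2)^{p/2}$ and $\zeta=\|z_j-z_l\|\le1$. For $|u|\ge1$,

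$$|g''(u)|=p(u^2+\zeta^2)^{p/2-2}\,|\zeta^2-\kappa u^2|\le p\big(\kappa|u|^{p-2}+|u|^{-3}\big).$$

Also $ds_l/dy_l\le1/p$. With $u_l=Q|j-l|/2$, we obtain

$$\sum_{l\ne j}\Big|\frac{\partial R_j}{\partial y_l}\Big|\le\sum_{l\ne j}16\big(\kappa u_l^{p-2}+u_l^{-3}\big)\le\frac{256}Q\le1.$$

So $y\mapsto\big((8-R_j(y))/16\big)_j$ maps $[\frac1{16},\frac{15}{16}]^m$ into itself and is a $\frac1{16}$-contraction in the maximum norm. At its fixed point, $F(x_j)=\Phi$ for every $j$.

To get $P$ bits, run $O(P)$ iterations with working precision $O(P+\log N)$. Errors do not accumulate, since the map is a contraction. Each iteration evaluates $O(mN)$ terms. A distance $\|z_j-z_l\|$ is found by comparing blocks, and a probe's term is a binomial average of $q+1$ values of $G$. Lemma 11 supplies $U_0$ and the background points. ∎

### B.2 Putting It All Together

**Proof of Theorem 1.** Decreasing $\gamma$ strengthens the claim, so assume $\gamma\le(1-\alpha)/2$. Take $c_0$ from the OV hypothesis for the saving $\gamma/4$. Consider an instance of large size $n_0$. We may assume $0\notin\mathcal C$.

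*Parameters.* Let $n$ be the power of two in $[\sqrt{n_0},2\sqrt{n_0})$. Choose

$$q=\lceil4c_0/\gamma\rceil\ \text{ in case (a)},\qquad q=\lfloor\tfrac\gamma8\log_2n\rfloor\ \text{ in case (b)}.$$

Pad the vectors with zeros to $q$ blocks of the least possible equal length $\ell$. The dimension $d=1+D$ is $O(n^{\gamma/2})$ in case (a) and $O(\log n)$ in case (b). In both cases $J\le n^{\gamma/4}$.

Put $N=n/J$ and $m=\lfloor10^{-6}\kappa N\rfloor=\Omega(n^{1-\alpha}/J)$. Fill incomplete groups by repeating vectors. Taking $J$ copies of each non-probe point turns the lift into $n$ unweighted points with objective $JF$.

Round the coordinates to dyadic rationals so that each point moves by at most $(\Gamma/4N)^{1/p}$. By (2.1), the rounded objective $\widetilde F$ satisfies $|\widetilde F-F|\le\Gamma/4$ everywhere. We require accuracy $\epsilon\le\Gamma/(8N^2)$.

Both the number of bits and $\log(8N^2/\Gamma)$ are $O(q\log n)$, as (a) and (b) require. Rescaling makes the coordinates integers.

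*Correctness.* The reduction accepts only after finding an orthogonal pair. Suppose some pair of groups contains one. By Lemma 6, $\min\widetilde F\le\Phi-\frac34\Gamma\le N^2$. With probability $2/3$, the point $x=(t,z)$ returned for this pair satisfies

$$F(x)\le\Phi-\tfrac34\Gamma+\tfrac18\Gamma+\tfrac14\Gamma<\Phi.$$

Since $\Phi<U_0-22$, Lemma 4 gives a site with $|t-t_j|\le1$ and $F(x_j)<\Phi$. By Lemma 6, $c_j$ has an orthogonal partner in the group, and the test finds it.

*Running time.* Balancing all groups costs $\widetilde O(\frac{n_0}m\cdot mN)=\widetilde O(n_0^{3/2})$. The number of pairs of groups is

$$O\big(n_0^2/(mN)\big)=O\big(n_0^2\,n^{\alpha-2+\gamma/2}\big).$$

Writing an instance and testing the answer takes time $\widetilde O(nd)=O(n^{2-\alpha-\gamma})$. If minimization also took time $O(n^{2-\alpha-\gamma})$, the total would be $O(n_0^2n^{-\gamma/2})=O(n_0^{2-\gamma/4})$. This contradicts the hypothesis. ∎

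## C A Matching Algorithm (Proofs)

### C.1 Finding Anchors

**Proof of Lemma 7.** If $\kappa\ln\frac1\tau>1$, then $k=\Omega(n)$ and we take all the input points. Otherwise translate so that $y_0=0$, and put

$$G=1+3\kappa n\ln\tfrac1\tau,\qquad k'=\lceil20000\,G\rceil.$$

Let $I=\{i:\|a_i\|>20\tau\}$, and write $\hat a_i=a_i/\|a_i\|$ for $i\in I$. Define:

- $S_1$, the $k'$ indices in $I$ with smallest $\|a_i\|$;
- $v=-\frac1{k'}\sum_{i\in S_1}\hat a_i$;
- $S_2$, the $k'$ indices with smallest $\|a_i\|$ among those $i\in I$ with $\langle a_i,v\rangle>0$.

If fewer than $k'$ indices are available, take them all. The anchors are $0$ and the points indexed by $S_1\cup S_2$. There are $O(k)$ of them, and linear-time selection finds them in time $O(nd)$.

Write $x_*=T\theta$ with $\|\theta\|=1$. We may assume $T>20\tau$, since otherwise the anchor $0$ works. Put $y'=\tau\theta$ and $x'=(T-\tau)\theta$.

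*Step 1: the slope of $f_1$ changes little between $0$ and $x_*$.* Let $\chi(r)=r-r^p$. We claim that

$$\chi(r)-\chi(r')\le3\kappa\tau\ln\tfrac1\tau\qquad\text{for }r,r'\in[0,3]\text{ with }|r-r'|\le\tau.$$

If $r\ge r'$, this follows from $\chi'\le1-p3^{-\kappa}\le3\kappa$. If $u=r'-r>0$, then (2.1) bounds the difference by

$$u^p-u\le\kappa u^p\ln\tfrac1u\le\kappa\tau^p\ln\tfrac1\tau\le3\kappa\tau\ln\tfrac1\tau.$$

Here we used $\tau\le e^{-1/p}$ and $\tau^{-\kappa}\le e$.

Since $f_p(x_*)\le f_p(x')$, summing the claim gives $f_1(x_*)-f_1(x')\le(G-1)\tau$. Also $f_1(y')-f_1(0)\ge-\tau$. Let $\psi_i(t)=\|t\theta-a_i\|$ and

$$\Delta_i=[\psi_i(T)-\psi_i(T-\tau)]-[\psi_i(\tau)-\psi_i(0)].$$

Then $\Delta_i\ge0$ by convexity, and $\sum_i\Delta_i\le G\tau$. Call $i$ *exceptional* if $\Delta_i>\tau/1000$. At most $k'/20$ indices are exceptional.

*Step 2: every other point is ahead or behind.* We show that each nonexceptional $i\in I$ satisfies one of

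$$\text{(ahead)}\quad\|a_i-x_*\|\le2(\|a_i\|-T)+7\tau,\qquad\qquad\text{(behind)}\quad\|\hat a_i+\theta\|\le0.2.$$

Put $r_x=\|a_i-x'\|$, $r_y=\|a_i-y'\|$, $\ell=T-2\tau$ and $s=(r_y-r_x)/\ell\in[-1,1]$. If $r_x\le2(r_y-\ell)$, the triangle inequality shows that $i$ is ahead.

Otherwise $0<r_x<2\ell(1-s)$. Convexity and the law of cosines give

$$10^{-3}\ge\psi_i'(T-\tau)-\psi_i'(\tau)=\frac\ell2(1-s^2)\Big(\frac1{r_x}+\frac1{r_y}\Big)\ge\frac{1+s}4.$$

The average slope of $\psi_i$ on $[\tau,T-\tau]$ is $-s\ge0.996$. Hence $\psi_i'(\tau)\ge0.995$. This says that $(a_i-y')/r_y$ is within $0.1$ of $-\theta$. That unit vector is also within $2\tau/\|a_i\|\le0.1$ of $\hat a_i$, so $i$ is behind.

*Step 3: some anchor is close.* Let $a_j$ be an input point nearest to $x_*$, and put $\rho_*=\rho(x_*)$. If $j\notin I$, then $T\le\rho_*+20\tau$ and the anchor $0$ works. If $j\in S_1\cup S_2$, then $a_j$ works.

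In the remaining case, $|S_1|=k'$. Any anchor $a_i$ that is ahead and has $\|a_i\|\le\|a_j\|$ works, because $\|a_j\|\le T+\rho_*$. So we may assume that no index of $S_1$ is ahead. Then $\|v-\theta\|\le0.2+\frac2{20}$, and so $\langle v,\theta\rangle\ge0.7$. Note that $\|v\|\le1$.

If $\langle a_j,v\rangle\le0$, then $\rho_*\ge\langle x_*-a_j,v\rangle\ge0.7\,T$, and the anchor $0$ works.

Otherwise $S_2$ consists of $k'$ points of norm at most $\|a_j\|$. None is behind, since a point that is behind has $\langle\hat a_i,v\rangle\le-0.5$. They are not all exceptional, so one of them is ahead. ∎

### C.2 Covering and Searching

**Proof of Lemma 8.** Normalize $y=0$ and $r=1$. Define

$$R_i=\max(\|a_i\|,1),\qquad u_i=\frac{a_i}{R_i},\qquad Z_0=\sum_iw_iR_i^{p-2},\qquad\pi_i=\frac{w_iR_i^{p-2}}{Z_0}.$$

Also put $g=\sum_iw_iR_i^{p-2}a_i$ and $\mathbf A=\sum_i\pi_iu_iu_i^\top$. None of these depends on $x$.

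Let $x$ be as in the statement, with $r_i=\|x-a_i\|\ge1$ and $Z=\sum_iw_ir_i^{p-2}$. Then $|r_i-R_i|\le24$, so $r_i/R_i\in[\frac1{25},25]$. Stationarity says that $Zx=\sum_iw_ir_i^{p-2}a_i$. Equivalently,

$$x=\frac gZ+\sum_i\pi_i\lambda_iu_i,\qquad\lambda_i=\frac{Z_0}Z\,R_i\big((R_i/r_i)^{2-p}-1\big).$$

The mean value theorem gives $|\lambda_i|\le25^2\cdot50\cdot25\cdot24\le2\cdot25^5$.

Apply Lemma 10 to $\mathbf A$ with a constant $s\ge(8\cdot25^5/\delta)^2$. Let $V$ be the span of $g$ and the range of $\mathbf B$. For every unit vector $z\perp V$, Cauchy–Schwarz gives

$$|\langle z,x\rangle|\le2\cdot25^5\sqrt{z^\top\mathbf Az}\le\delta/4.$$

Output a $\delta/4$-net of the ball of radius $24$ in $V$. It has constant size, and it contains a point $c$ with $\|x-c\|\le\delta/2$. Since $\rho(c)\ge1-\delta/2\ge\frac12$, the claim follows. ∎

**Proof of Lemma 9.** Normalize $c=0$ and $\rho(c)=1$. Define $R_i=\|a_i\|$, $u_i$, $Z_0$, $\pi_i$ and $\mathbf A$ as above, and put $h=f/(pZ_0)$. Then $\operatorname{tr}\mathbf A=1$ and $\nabla^2h(0)=\mathbf I-(2-p)\mathbf A$.

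*The bad direction.* Apply Lemma 10 with $s=\lceil8/p\rceil$, and let $v$ be a top unit eigenvector of $\mathbf B$. Then $v^\top\mathbf Av\ge\|\mathbf A\|-p/8$. For a unit vector $z\perp v$,

$$z^\top\mathbf Az\le\min\{\|\mathbf A\|,\,1-v^\top\mathbf Av\}\le\tfrac12(1+p/8).$$

With $\mathbf P=\mathbf I-vv^\top$, it follows that $\|\mathbf P(\mathbf I-\nabla^2h(0))\mathbf P\|\le1-3p/8$.

*Complex stability.* For $x\in\mathbb C^d$ with $\|x\|\le p/128$, put

$$\zeta_i=(x^\top x-2a_i^\top x)/R_i^2,\qquad b_i=(x-a_i)/R_i.$$

Then $|\zeta_i|\le2.01\|x\|$. Replacing $\|x-a_i\|^p$ by $R_i^p(1+\zeta_i)^{p/2}$ extends $h$ holomorphically to this ball, with

$$\nabla^2h(x)=\sum_i\pi_i\Big[(1+\zeta_i)^{p/2-1}\mathbf I-(2-p)(1+\zeta_i)^{p/2-2}b_ib_i^\top\Big].$$

For $0\le a\le2$ we have $|(1+\zeta_i)^{-a}-1|\le2.2a\|x\|$. Also $\|b_ib_i^\top-u_iu_i^\top\|\le2.01\|x\|$ and $\|b_ib_i^\top\|\le1.02$. Hence

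$$\|\nabla^2h(x)-\nabla^2h(0)\|\le16\|x\|\le p/8,\qquad\|\nabla^2h(x)\|\le2.$$

*Eliminating the good directions.* For $z$ in the complex range of $\mathbf P$, let

$$T_\alpha(z)=z-\mathbf P\nabla h(\alpha v+z).$$

While $\alpha v+z$ stays in the ball, this map is $(1-p/4)$-Lipschitz in $z$ and $2$-Lipschitz in $\alpha$.

Let $x=\alpha_*v+z_*$ be a real stationary point with $\|x\|\le\delta$. Then $T_{\alpha_*}(z_*)=z_*$. Consider complex $\alpha$ and $z$ with $|\alpha|\le5\delta$ and $\|z-z_*\|\le48\delta/p$. They satisfy $\|\alpha v+z\|\le54\delta/p<p/128$, and

$$\|T_\alpha(z)-z_*\|\le(1-p/4)\,48\delta/p+12\delta=48\delta/p.$$

So the iterates $z_K(\alpha)=T_\alpha^K(0)$ stay in this region and are holomorphic in $\alpha$. Define $g(\alpha)=h(\alpha v+z_K(\alpha))$. Since $\nabla h(x)=0$, Taylor's theorem gives

$$|g(\alpha)-h(x)|\le1\ \text{ for }|\alpha|\le5\delta,\qquad g(\alpha_*)\le h(x)+(1-p/4)^{2K}.$$

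*Searching the bad direction.* Let $\Pi$ interpolate $g$ at $M+1$ equally spaced points of $[-\delta,\delta]$. Cauchy's estimate on discs of radius $4\delta$ and the interpolation remainder formula give

$$|g-\Pi|\le(2\delta/4\delta)^{M+1}\quad\text{on }[-\delta,\delta].$$

Choose $K,M=O(L)$ so that this error and $(1-p/4)^{2K}$ are at most $\epsilon/8$. Find $\hat\alpha\in[-\delta,\delta]$ minimizing $\Pi$ to within $\epsilon/8$, and return $\hat x=\hat\alpha v+z_K(\hat\alpha)$. Then $h(\hat x)\le h(x)+\epsilon/2$. Since $\|x-a_i\|\ge R_i/2$ and $R_i\ge1$, we have $h(x)\ge\frac12$. This proves the approximation guarantee.

*Running time.* Evaluating $g$ at all nodes costs $O(ndL^2)$. On $[-\delta,\delta]$, the polynomial $\Pi$ is within $2$ of $h(x)$, so $|\Pi'|\le2M^2/\delta$ by Markov's inequality. Sturm's theorem decides in $O(M^2)$ operations whether $\Pi$ takes a given value on a given interval. Bisecting first on the value and then on the interval finds $\hat\alpha$ with $O(L)$ such tests.

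If an iterate leaves the ball of radius $p/128$, there is no stationary point to compete with, and we return $c$. ∎

### C.3 Putting It All Together

**Proof of Theorem 2.** Since $\min f_1\le n$, Step 1 needs relative accuracy $\tau/n$. It costs $O(ndL^3)$, and a constant number of repetitions makes it succeed with probability $2/3$. Let $y$ be the anchor given by Lemma 7.

If $\rho(x_*)<\tau$, then $\|y-x_*\|\le22\tau$. By (2.1),

$$f_p(y)\le f_p(x_*)+\epsilon\le(1+\epsilon)f_p(x_*).$$

Otherwise $x_*$ is stationary. Some scale in Step 3 satisfies $r\le\rho(x_*)<2r$, and then $\|x_*-y\|\le24r$. Lemmas 8 and 9 produce a $(1+\epsilon)$-approximate point.

There are $O(k)$ anchors and $O(L)$ scales, and each pair costs $O((nd+L)L^2)$. ∎

## D Technical Facts

**Lemma 10** ([Lib13]). *Let $\mathbf A=\sum_{i\in[n]}\pi_iu_iu_i^\top$, where $\pi$ is a probability vector and $\|u_i\|\le1$. For a constant integer $s$, we can compute in time $O(nd)$ the eigendecomposition of a matrix $\mathbf B\succeq0$ of rank less than $s$ with $0\preceq\mathbf A-\mathbf B\preceq\mathbf I/s$.*

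*Proof.* Start with $\mathbf B=0$ and add the terms one at a time. Whenever the rank reaches $s$, subtract $\lambda$ times the projection onto the range, where $\lambda$ is the least positive eigenvalue. This lowers the trace by $s\lambda$, so the subtracted values $\lambda$ sum to at most $1/s$. Each update takes place in a subspace of dimension at most $s$ and costs $O(d)$. ∎

**Lemma 11.** *If $p$ has $\mathrm{polylog}\,N$ bits, then $U_0$ and any given background point can be computed to $P$ bits in time $\mathrm{poly}(P,\log N)$.*

*Proof.* The number $U_0=U(0)$ is $NH^p$ times a ratio of beta integrals. The distribution function of $\nu$ is an incomplete beta integral minus a piecewise linear function.

These integrals reduce to integrals $\int_0^xv^{a-1}(1-v)^{b-1}dv$ with $x\le\frac12$. For those, the binomial series converges geometrically. It can also be integrated term by term.

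Since $\nu$ has density at least one, bisection finds the endpoints of a cell. If the cell is $[u,u']$ and $\nu([-H,u])=i$, its centroid is

$$u'-\int_u^{u'}\big(\nu([-H,v])-i\big)\,dv.$$

This expression is $O(N)$-Lipschitz in the endpoints. ∎

## E Weighted Power Median

**Proof of Theorem 3.**

*Upper bound.* Scale the weights to sum to one. Compute $F_0=\min_jf(a_j)$ in time $O(n^2d)$. By (2.1),

$$\rho(x_*)^p\le f(x_*)\le F_0\le f(x_*)+\rho(x_*)^p.$$

If $\rho(x_*)^p\le\epsilon F_0/2$, the best input point is $(1+\epsilon)$-approximate. Otherwise $\rho(x_*)$ lies between $(\epsilon F_0/2)^{1/p}$ and $F_0^{1/p}$. Apply Lemmas 8 and 9 with every input point as an anchor, at the $O(L)$ dyadic scales in this range.

*Lower bound.* The idea is that most of the background lies extremely close to $\pm H$ and can be merged there.

Assume $\gamma\le\frac12$, and choose $c_0$, $n$ and $q$ as in case (a) of Appendix B.2. Put $m=\lfloor n/\log^2n\rfloor$. Let $N$ be the least even integer with $\kappa N\ge10^6m$, so that $N=n^{O(1)}$.

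By (A.1), the $\mu$-mass of $[0,H-N^{-1/p}]$ is at most

$$\tfrac12\kappa N\ln(HN^{1/p})=O(m\log n).$$

Choose an integer $I=O(m\log n)$ that is at least this bound and at least $m$. On each side of zero, keep the $I$ innermost background points, or all of them if there are fewer. Move the rest to the endpoint on that side.

Each point moves by at most $N^{-1/p}$. By (2.1), this changes $e$ by at most $1$ everywhere. The moved points are far from the sites, so on each interval $|t-t_j|\le1$ the change has derivative at most $N\cdot N^{-1/p}\le1$ in absolute value. Hence (3.1) still holds, and so do Lemmas 3–6.

Use $m$ of the kept negative points as probes, and record multiplicities as weights. The lift then has $O(m\log n)\le n$ distinct points. After multiplying all weights by $n$, we can split one point into copies to get exactly $n$ points with integer weights $n^{O(1)}$. The accuracy needed is again $n^{-O(1)}$.

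Balancing a group now takes time $\widetilde O(mn)$, since only distinct points need to be evaluated. There are $O(n_0^2/m^2)$ pairs of groups. An algorithm with running time $O(n^{2-\gamma})$ would therefore solve OV in time $\widetilde O(n_0^{2-\gamma/2})$, contradicting the hypothesis. ∎
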